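# Overdetermined Systems on Which Sreedharan's Least-Squares Algorithms, with Any Constant Relaxation, Take Exponentially Many Steps in the Chebyshev Norm and in $l^p$ for Large $p$

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Consider a real system $Ax=b$ of $m$ equations in $n$ unknowns, and the problem (P) of making $\|b-Ax\|$ as small as possible. Sreedharan [9] gave two iterations for (P) which use one least-squares projection per stage. He proved that they converge whenever the norm is smooth and strictly convex, but did not estimate the number of stages. We show that in the Chebyshev norm, and in $l^p$ for large $p$, this number can be exponential in $n$ on a well-conditioned system of polynomial size. No constant choice of the relaxation parameter prevents it.

We first recall the iterations. Let $F$ be the orthogonal projection onto $\operatorname{Im}(A)$, let $s=b-Fb\ne0$ be the least-squares residual, and let $\rho$ be the minimal error of (P). For $r\ne0$, let $r^*$ be the vector of dual norm one with $(r^*\mid r)=\|r\|$. Start from $r_1=s$. At stage $k$, put $v_k=Fr_k^*$ and find $T_k>0$ such that

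$$\|r_k-T_kv_k\|=\|r_k\|. \tag{1.1}$$

Then move a fraction $\lambda_k\in(0,1)$ of the way along this chord, by one of the rules

$$r_{k+1}=r_k-\lambda_kT_kv_k+\beta_ks, \tag{I}$$

$$r_{k+1}=r_k-\lambda_kT_kv_k. \tag{II}$$

In (I), $\beta_k>0$ is determined by $\|r_{k+1}\|=\|r_k\|$. The vectors $r_k/\|r_k\|$ are the iterates of [9, Theorems 4.6 and 4.7], where $\lambda_k$ may be chosen freely in a compact subset of $(0,1)$. The choice $\lambda_k=\frac12$ gives Algorithms 3.1 and 3.2 of that paper. The approximate solution delivered at stage $k$ has error

$$\rho_k=\|r_k\|\,(s\mid s)/(s\mid r_k). \tag{1.2}$$

Our main result (Theorems 4.1 and 4.2) is the following.

*Let $n\ge2$ and $h\ge2$ be integers, let $0<\lambda<1$, and take either iteration with $\lambda_k=\lambda$ for all $k$. There is a system of $7n$ equations in $n$ unknowns such that, in exact arithmetic,*

$$\rho_k>\tfrac54\rho\qquad\text{for all }k\le 2h^{n-1}, \tag{1.3}$$

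*in every $l^p$-norm with $\lambda^{-2}(10n)^{16n(h+1)}\le p\le\infty$. The singular values of $A$ lie in $[\sqrt3,2]$. If $\lambda$ is rational, the data are rational, with a number of digits polynomial in $n$, $h$ and the number of digits of $\lambda$.*

For $h=2$ this gives $2^n$ stages. For fixed $n$ and $\lambda$ it gives at least a constant times $(\log p)^{n-1}$ stages.

The case of most interest is that of $\lambda$ close to 1. Iteration (II) is a gradient method with a line search, and such methods are known to zigzag near a corner of a level set. Wolfe [10] showed this for exact line searches. Asl and Overton [2] showed it for Armijo–Wolfe searches, and found that on their example it can be avoided when the Armijo parameter is small enough. Taking $\lambda$ close to 1 is the corresponding remedy here.

Theorem 4.3 confirms that the remedy works in fixed dimension. If $1-\lambda\le1/\lceil16m/\epsilon^2\rceil$ and very long steps are shortened, then (II) reaches relative error $\epsilon$ in $O((\log p)^{n-1})$ stages for $2\le p<\infty$, with a constant depending on $m,n,\epsilon$. So the exponent $n-1$ is exact for that algorithm (Corollary 4.4). In particular, the slowness in (1.3) cannot be reproduced there by zigzagging in a few variables.

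Other lower bounds for gradient methods are of a different kind. Those in [6, 11] concern step sizes prescribed in advance and are polynomial in the accuracy. The examples in [3] concern the failure of iterates to converge. For fixed $p$, reweighted least-squares methods with polynomial iteration bounds are known [1].

The idea of doubling a path by adding one variable and one face is that of Klee and Minty [5]. Burago and Ivanov [4] applied such a recursion to ordinary billiards in cones close to an orthant. Our path leaves each face along its normal instead of being reflected, and it is self-similar. A rank-one correction then turns this one path into an orbit of (I) or (II) for any prescribed $\lambda$. The proof of the upper bound uses an obtuse-angle argument in the spirit of Manselli and Pucci [7].

Throughout, a prime denotes a transpose, $|\cdot|$ is the Euclidean norm, $e_i$ is a coordinate vector, and $\mathbf 1=(1,\dots,1)'$. We say that $r\in\mathbb R^m$ is *dominated at $a$ with margin* $\mu>0$ if $\frac12\le r_a\le2$ and $|r_i|\le r_a-\mu$ for all $i\ne a$. Although the Chebyshev norm is not smooth, such a vector has the unique dual $r^*=e_a$. All the Chebyshev iterates we use will be of this kind.

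## 2.

This section contains the geometric construction and two auxiliary lemmas. Fix integers $n\ge2$ and $h\ge2$, and put

$$q=100n^2,\qquad Q=q^2,\qquad U=Q^h. \tag{2.1}$$

We define vectors $f_d,u_d,w_d\in\mathbb R^n$ for $1\le d\le n$. Let $f_1$ be a unit vector, $u_1=0$ and $w_1=f_1$. Given $u_d$ and $w_d$ with $d<n$, put $c_d=U(u_d+\frac12w_d)$. Choose $f_{d+1}$ orthogonal to $f_1,\dots,f_d$ with

$$(Q-1)|f_{d+1}|^2=(c_d-Qu_d\mid c_d), \tag{2.2}$$

and put

$$u_{d+1}=c_d+f_{d+1},\qquad w_{d+1}=Qu_d-c_d+(Q-1)f_{d+1}. \tag{2.3}$$

The $w_d$ will be the inner normals of a cone. A path among the first $d$ faces expands by the factor $Q$ in each period. After $h$ periods the next face stops it at $c_d$ and sends it back to $Qu_d$, from where it has to start again.

**2.1. LEMMA.** *The right side of* (2.2) *is positive, and*

$$(u_d\mid w_d)=0,\qquad |u_d|^2\le\frac2Q|w_d|^2, \tag{2.1.1}$$

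$$1\le\frac{4|w_{d+1}|^2}{QU^2|w_d|^2}\le1+\frac8Q. \tag{2.1.2}$$

*The vectors $u_d,w_d,c_d$ are integer combinations of $f_1,\dots,f_d$, and $|f_d|^2$ is an integer multiple of $(Q-1)^{1-d}$.*

*Proof.* We use induction on $d$; (2.1.1) is clear for $d=1$. Write $X=|u_d|^2$ and $Y=|w_d|^2>0$. Then

$$(c_d-Qu_d\mid c_d)=U(U-Q)X+\tfrac14U^2Y>0. \tag{2.1.3}$$

Equation (2.2) says exactly that $(u_{d+1}\mid w_{d+1})=0$. Next,

$$
\begin{aligned}
|w_{d+1}|^2&=(U-Q)^2X+\tfrac14U^2Y+(Q-1)\left[U(U-Q)X+\tfrac14U^2Y\right]\\
&=Q(U-Q)(U-1)X+\tfrac14QU^2Y,
\end{aligned}
$$

which gives (2.1.2). Since $(Q-1)|f_{d+1}|^2\le|c_d|^2=U^2(X+\frac14Y)$, we also have

$$\frac{|u_{d+1}|^2}{|w_{d+1}|^2}\le\frac{1+4X/Y}{Q-1}\le\frac{1+8/Q}{Q-1}\le\frac2Q.$$

The last assertions follow from (2.2) and (2.3), because $U$ is even. Q.E.D.

Call a finite sequence $(x_k)$ in the span of $f_1,\dots,f_d$ a *$d$-path* if the following hold.

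(i) Exactly one of $(w_1\mid x_k),\dots,(w_d\mid x_k)$ vanishes, and the others are positive. The index $a_k$ of the one that vanishes is called the *face* of $x_k$.

(ii) $x_{k+1}-x_k$ is a positive multiple of $w_{a_k}$.

(iii) $|a_{k+1}-a_k|=1$.

A positive multiple of a $d$-path is a $d$-path. Also $|x_k|$ increases along a path, since $x_{k+1}-x_k$ is orthogonal to $x_k$.

**2.2. LEMMA.** *Let $N_1=0$ and $N_{d+1}=hN_d+2$. For $1\le d\le n$ there is a $d$-path of $N_d$ steps from $u_d$ to $Qu_d$. Its points are integer combinations of $f_1,\dots,f_d$, and its first and last points have face $d$. If $d\ge2$, its second point is $u_d+w_d$.*

*Proof.* For $d=1$ take the single point $0$. Suppose the path has been found for some $d<n$. We have

$$(w_i\mid c_d)>0,\qquad i\le d. \tag{2.2.1}$$

This is clear for $d=1$. For $d\ge2$ it holds because $c_d/U$ is the midpoint of the first two points of the path, and these have different faces.

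Join the multiples of the path by $1,Q,\dots,Q^{h-1}$ to obtain a $d$-path $\Pi$ of $hN_d$ steps from $u_d$ to $Uu_d$. Write $f=f_{d+1}$. The new path consists of

$$u_{d+1}=c_d+f,\qquad\text{then }Q(x+f)\text{ for the points }x\text{ of }\Pi\text{ in order},\qquad\text{then }Q(c_d+f). \tag{2.2.2}$$

Its first step is $w_{d+1}$, by (2.3), and its last step is $\frac12QUw_d$. By (2.1.1) and (2.2.1), its two end points satisfy (i) with face $d+1$.

Since $f$ is orthogonal to $w_1,\dots,w_d$, it remains only to prove that $(w_{d+1}\mid x+f)>0$ for each $x$ in $\Pi$. By (2.2) and (2.3),

$$(w_{d+1}\mid x+f)=(c_d-Qu_d\mid c_d)-(c_d-Qu_d\mid x).$$

With $X,Y$ as before we have $|x|\le U\sqrt X$, and hence

$$(c_d-Qu_d\mid x)=(U-Q)(u_d\mid x)+\tfrac12U(w_d\mid x)\le U(U-Q)X+\tfrac12U^2\sqrt{XY}.$$

This is smaller than (2.1.3), because $X<Y/4$. Q.E.D.

For $h=2$ the path has $2^d-2$ steps. When $d=3$, for instance, its faces are $3,2,1,2,1,2,3$.

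We now rescale the normals so that all neighboring pairs have the same inner product. Put

$$\nu_1=1,\qquad \nu_{d+1}=\frac{qU|w_d|^2}{2\nu_d},\qquad g_d=-\frac{w_d}{\nu_d},\qquad H_{ij}=(g_i\mid g_j).$$

**2.3. LEMMA.** *We have $H_{d,d+1}=-1/q$, and every entry of $H-I$ has modulus at most $1/q$.*

*Proof.* By (2.3), $(w_d\mid w_{d+1})=-\frac12U|w_d|^2$. This gives the first statement.

The product $H_{dd}H_{d+1,d+1}$ is the quotient in (2.1.2), and $H_{11}=1$. Therefore $|\log H_{dd}|\le8n/Q$, and so $|H_{dd}-1|\le1/q$.

Finally let $i<d$, and assume inductively that $|H_{id}|\le1/q$. Then $|(g_i\mid w_d)|\le\nu_d/q$. By (2.1.1),

$$|(g_i\mid u_d)|\le\sqrt{2H_{ii}H_{dd}}\;\nu_d/q\le3\nu_d/(2q).$$

Hence $|(g_i\mid w_{d+1})|\le2U\nu_d/q$, by (2.3). Since $\nu_{d+1}=\frac12qU\nu_dH_{dd}$, we get $|H_{i,d+1}|\le4/(QH_{dd})\le1/q$. Q.E.D.

**2.4. COROLLARY.** *Let $0<\lambda<1$ and $\gamma=\lambda Q^{-2n(h+1)}$. There are an integer $N$ with $2h^{n-1}\le N\le4h^{n-1}$, vectors $z_1,\dots,z_{N+1}\in\mathbb R^n$, indices $a_k$ and numbers $\tau_k>0$ such that*

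$$z_{k,a_k}=0,\qquad -2/Q\le z_{k,i}\le-\gamma\quad(i\ne a_k), \tag{2.4.1}$$

$$z_{k+1}=z_k-\tau_kHe_{a_k},\qquad H_{a_k,a_{k+1}}=-1/q, \tag{2.4.2}$$

$$\tau_1+\dots+\tau_N\le\lambda/q. \tag{2.4.3}$$

*The entries of $H$ and of $z_1/\lambda$ are rational, with $O(n^2h\log n)$ digits.*

*Proof.* Join $h$ successive multiples of the $n$-path to get an $n$-path $x_1,\dots,x_{N+1}$ from $u_n$ to $Uu_n$. Here $N=hN_n=2(h+\dots+h^{n-1})$. Let $R=(qU)^n$ and define

$$z_{k,i}=(\lambda/R)(g_i\mid x_k).$$

Then (2.4.2) follows from (ii), (iii) and Lemma 2.3.

By (2.1.2), $|w_d|\le(qU)^{d-1}$. Thus $\nu_d\le R$ and $|x_k|\le U|u_n|\le\sqrt2R/Q$, so that $|z_{k,i}|\le2\lambda/Q$. A nonzero product $(w_i\mid x_k)$ is a positive integer multiple of $(Q-1)^{1-n}$. Hence a nonzero $z_{k,i}$ is at most $-\lambda Q^{-n}R^{-2}=-\gamma$. This proves (2.4.1).

Every column sum of $H$ is at least $\frac12$. Adding the coordinates of $z_1-z_{N+1}=\sum\tau_kHe_{a_k}$ gives $\sum\tau_k\le4n\lambda/Q\le\lambda/q$.

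By Lemma 2.1, the numbers $(w_i\mid w_j)$ and $(w_i\mid u_n)$ are rational with $O(nh\log n)$ digits. Each $\nu_d$ is obtained from $O(n)$ numbers of that size by multiplication and division. Q.E.D.

The next lemma compares the $l^p$-norm with the Chebyshev norm.

**2.5. LEMMA.** *Let $r\in\mathbb R^m$ be dominated at $a$ with margin $\mu$. Let $2\le p<\infty$ and $\delta=2me^{-(p-1)\mu/2}$, and let $r^*$ be the dual of $r$ for the $l^p$-norm. Then*

$$0\le\|r\|_p-r_a\le\delta,\qquad\|r^*-e_a\|_1\le\delta.$$

*Proof.* Put $\Sigma=\sum_{i\ne a}(|r_i|/r_a)^{p-1}$, so that $\Sigma\le\delta/2$. We have $1\le(\|r\|_p/r_a)^p\le1+\Sigma$, which gives the first estimate. Since $|r_i^*|=(|r_i|/\|r\|_p)^{p-1}$, we have $1-\Sigma\le r_a^*\le1$ and $\sum_{i\ne a}|r_i^*|\le\Sigma$. Q.E.D.

The last lemma is needed only for the upper bound. Given an integer $J\ge2$, call real numbers $\zeta_0>\zeta_1>\dots>\zeta_j$ a *chain of length* $j$ if $\zeta_0-\zeta_i\le(\zeta_0-\zeta_{i+1})/J$ for $1\le i<j$.

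**2.6. LEMMA.** *Let $Z\subset\mathbb R$ have mutual distances at least $1$ and diameter less than $2^L$, where $L\ge0$ is an integer. If $Z$ contains no chain of length $j+1$, then it has at most $(1+JL)^j$ points.*

*Proof.* If $L=0$ or $j=0$, there is at most one point. Otherwise let $\zeta=\min Z$ and use induction on $L$. The interval $[\zeta,\zeta+2^{L-1})$ contains at most $(1+J(L-1))^j$ points of $Z$.

Divide $[\zeta+2^{L-1},\zeta+2^L)$ into $J$ equal half-open intervals. A chain of length $j$ within one of them could be extended by $\zeta$. So each contains at most $(1+J(L-1))^{j-1}$ points. Adding these bounds gives the result. Q.E.D.

## 3.

We now describe the system, and the version of (II) for which the lower bound will be shown to be exact.

**3.1. CONSTRUCTION.** The data are $n$, $h$, $\lambda$ and a choice of (I) or (II).

*Step* 1. Take $H$ and $z_1$ from Corollary 2.4.

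*Step* 2. For (I), put $\omega_i=1/(1-z_{1,i})$. For (II), put $\omega_i=1$. Let $\Omega=\operatorname{diag}(\omega_i)$ and $\bar s=\mathbf 1+\Omega z_1$.

*Step* 3. Put

$$\sigma=(1-\lambda)/q,\qquad\Gamma=\Omega(H+\sigma\mathbf 1\mathbf 1')\Omega,\qquad\kappa=3+1/n.$$

*Step* 4. Choose a $4n\times n$ matrix $B$ with $B'B=\kappa\Gamma^{-1}-3I$.

*Step* 5. Let $m=7n$ and

$$A=\begin{pmatrix}I\\ I\\ I\\ B\end{pmatrix},\qquad b=\begin{pmatrix}\bar s\\ -\bar s/2\\ -\bar s/2\\ 0\end{pmatrix}. \tag{3.1.1}$$

The numbers $\omega_i$ and $\bar s_i$ lie in $[1-2/Q,1]$, and for (I) we have $\bar s=\Omega\mathbf 1$. The entries of $\Gamma-I$ have modulus at most $3/q$, so its spectral norm is at most $0.03/n$. It follows that the eigenvalues of $\kappa\Gamma^{-1}-3I$ lie in $(0,2/n]$. Thus Step 4 is possible, and the singular values of $A$ lie in $[\sqrt3,2]$.

If $\lambda$ is rational, $B$ can be taken rational. Symmetric Gaussian elimination writes $\kappa\Gamma^{-1}-3I$ as $\sum_{i\le n}d_il_il_i'$, where the $d_i>0$ and the vectors $l_i$ are rational and of polynomial size. By Lagrange's theorem, each $d_i$ is a sum of four rational squares, also of polynomial size. Each term therefore supplies four rows of $B$.

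Since $A'b=0$ and $A'A=\kappa\Gamma^{-1}$, we have

$$s=b,\qquad Fe_a=\kappa^{-1}A\Gamma e_a\quad(1\le a\le n). \tag{3.1.2}$$

The vector $x=\frac14\mathbf 1$ satisfies $|Bx|\le\sqrt2/4$, and so $\|b-Ax\|_\infty\le\frac34$. Hence, in the $l^p$-norm,

$$\rho\le\tfrac34m^{1/p}. \tag{3.1.3}$$

**3.2. ALGORITHM.** The data are an arbitrary system, $\epsilon\in(0,1]$ and $\lambda\in(0,1)$.

*Step* 1. Let $r_1=s$.

*Step* 2. Put $v_k=Fr_k^*$. If $v_k=0$, stop, since $r_k$ is optimal. Otherwise find $T_k$ from (1.1).

*Step* 3. Put $t_k=\min\{\lambda T_k,\ \frac12\epsilon\|r_k\|\}$ and $r_{k+1}=r_k-t_kv_k$. Return to Step 2.

## 4.

We first follow the iterations exactly in the Chebyshev norm, and then pass to finite $p$.

**4.1. THEOREM.** *Apply the chosen iteration, with $\lambda_k=\lambda$ and the Chebyshev norm, to the system* (3.1.1). *For $k\le N+1$ the dual vector $r_k^*$ is unique, and $\rho_k\ge0.99>\frac54\rho$.*

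*Proof.* Put

$$S_k=\sum_{j<k}\tau_j,\qquad\xi_k=\sum_{j<k}\tau_j\,\Omega(He_{a_j}+\sigma\mathbf 1).$$

For (I), let $\theta_k=1+\sigma S_k$ and $\ell_k=1$. For (II), let $\theta_k=1$ and $\ell_k=1-\sigma S_k$. We claim that the iterates are

$$r_k=\theta_kb-A\xi_k. \tag{4.1.1}$$

For the moment take (4.1.1) as the definition of $r_k$, and note that $r_1=s$. By (2.4.2), in both cases the first $n$ coordinates of $r_k$ are

$$\ell_k\mathbf 1+\Omega z_k. \tag{4.1.2}$$

For $k\le N$, write $a=a_k$ and put

$$v_k=Fe_a,\qquad T_k=\frac{\kappa\tau_k}{\lambda\omega_a}\le0.01,\qquad\bar r_k=r_k-T_kv_k.$$

By (3.1.2),

$$T_kv_k=(\tau_k/\lambda)\,A\Omega(He_a+\sigma\mathbf 1). \tag{4.1.3}$$

Using (2.4.2) and $\sigma=(1-\lambda)/q$, we find that the first $n$ coordinates of $\bar r_k$ are

$$\ell_k\mathbf 1+\Omega\left[z_{k+1}-\frac{(1-\lambda)\tau_k}{\lambda}\left(He_a+\frac1q\mathbf 1\right)\right]. \tag{4.1.4}$$

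The vector $He_a+\mathbf 1/q$ is nonnegative by Lemma 2.3, and it vanishes in coordinate $a_{k+1}$. So the vector in square brackets vanishes in that coordinate, and its other coordinates are at most $-\gamma$.

By (2.4.3), each $r_k$ and $\bar r_k$ has the form $\theta b-A\xi$ with $1\le\theta\le1+1/Q$ and $|\xi|\le2/q$. Its first $n$ coordinates are therefore within $0.01$ of $1$, and the others have modulus at most $0.51$. Together with (4.1.2) and (4.1.4), this shows that

$$r_k\text{ is dominated at }a_k,\qquad\bar r_k\text{ is dominated at }a_{k+1}, \tag{4.1.5}$$

both with margin $\gamma/2$ and with largest coordinate $\ell_k$.

In particular $r_k^*=e_a$, so $v_k$ is the direction used by the iteration. The convex function $T\mapsto\|r_k-Tv_k\|_\infty$ equals $\ell_k$ at $0$ and at $T_k$. It is smaller than $\ell_k$ for small $T>0$, since $v_{k,a}>0$. Hence $T_k$ is the unique positive solution of (1.1), and $\|r_k-\lambda T_kv_k\|_\infty<\ell_k$.

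By (4.1.3),

$$r_k-\lambda T_kv_k=\theta_kb-A\xi_{k+1}.$$

For (II) this is $r_{k+1}$. For (I), adding $\sigma\tau_ks$ produces $r_{k+1}$, which has norm $1=\ell_k$. By convexity no other positive multiple of $s$ restores the norm, so $\beta_k=\sigma\tau_k$. This proves the claim.

Finally, $\rho_k=\ell_k/\theta_k\ge0.99$, whereas $\rho\le\frac34$ by (3.1.3). Q.E.D.

**4.2. THEOREM.** *Let $\lambda^{-2}(10n)^{16n(h+1)}\le p<\infty$. Apply the chosen iteration, with $\lambda_k=\lambda$ and the $l^p$-norm, to the same system. Then $\rho_k>\frac54\rho$ for $k\le N+1$. Moreover, for $k\le N$ the chord parameter in* (1.1) *is at most $\frac18$ of the norm of the iterate.*

*Proof.* Keep the notation of Theorem 4.1, and mark the quantities of the $l^p$-iteration with a tilde. The hypothesis says that $p\ge\gamma^{-2}$. Put

$$\delta=2me^{-(p-1)\gamma/8},\qquad\Delta_k=Q^{k-1}\delta.$$

We have $(p-1)\gamma/8\ge1/(9\gamma)$. Each of $(N+1)\log Q$ and $\log2m$ is at most $\gamma^{-1/2}$, and $\log(1/(\lambda\gamma))\le4\gamma^{-1/2}$. Since $6\gamma^{-1/2}\le1/(9\gamma)$, it follows that

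$$Q^{N+1}\delta\le\lambda\gamma. \tag{4.2.1}$$

We prove by induction that

$$\|\tilde r_k-r_k\|_\infty\le\Delta_k,\qquad k\le N+1. \tag{4.2.2}$$

This is trivial for $k=1$. Assume it for some $k\le N$, and write $\Delta=\Delta_k$, $a=a_k$ and $\bar a=a_{k+1}$. By (4.2.1), $52q\Delta/\lambda\le\gamma/8$. By (4.1.5), any vector within $\gamma/8$ of $r_k$, $\bar r_k$ or $r_{k+1}$ in the Chebyshev norm is dominated at the same index with margin $\gamma/4$. Lemma 2.5 applies to such a vector with the present $\delta$. In particular,

$$\|\tilde v_k-v_k\|_\infty\le|F(\tilde r_k^*-e_a)|\le\delta\le\Delta,\qquad\big|\|\tilde r_k\|_p-\ell_k\big|\le2\Delta.$$

Also $\|v_k\|_\infty\le1$, and by (3.1.2),

$$-v_{k,\bar a}=\frac{\omega_a\omega_{\bar a}\lambda}{q\kappa}\ge\frac\lambda{4q}.$$

Let $\eta=\pm24q\Delta/\lambda$. The vector $\tilde r_k-(T_k+\eta)\tilde v_k$ is within $2\Delta$ of $\bar r_k-\eta v_k$. Consequently

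$$\|\tilde r_k-(T_k+\eta)\tilde v_k\|_p-\|\tilde r_k\|_p$$

differs from $-\eta v_{k,\bar a}$ by at most $5\Delta$, and so has the sign of $\eta$. By convexity,

$$|\tilde T_k-T_k|\le24q\Delta/\lambda. \tag{4.2.3}$$

Hence $\tilde r_k-\lambda\tilde T_k\tilde v_k$ is within $25q\Delta$ of $r_k-\lambda T_kv_k$. This completes the induction step for (II).

For (I), let $\eta=\pm27q\Delta$. The vector $\tilde r_k-\lambda\tilde T_k\tilde v_k+(\beta_k+\eta)s$ is within $25q\Delta$ of $r_{k+1}+\eta s$. Its $l^p$-norm therefore differs from $\|\tilde r_k\|_p+\eta s_{\bar a}$ by at most $26q\Delta$. Since $s_{\bar a}\ge0.99$, convexity gives $|\tilde\beta_k-\beta_k|\le27q\Delta$. Thus

$$\|\tilde r_{k+1}-r_{k+1}\|_\infty\le52q\Delta\le Q\Delta,$$

and (4.2.2) is proved.

We have $\|s\|_1\le2n$ and $(s\mid s)\ge n$. So (1.2) and (4.2.2) give

$$\tilde\rho_k\ge\frac{\ell_k-\Delta_k}{\theta_k+2\Delta_k}\ge0.98.$$

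On the other hand $\rho\le0.76$, by (3.1.3). The last assertion follows from (4.2.3) and $T_k\le0.01$. Q.E.D.

Since $N\ge2h^{n-1}$, these two theorems establish (1.3). We turn to the upper bound.

**4.3. THEOREM.** *Let $A$ be any $m\times n$ matrix, let $b\notin\operatorname{Im}(A)$, and let $2\le p<\infty$. Put $J=\lceil16m/\epsilon^2\rceil$, and suppose that $1-1/J\le\lambda<1$. In the $l^p$-norm, Algorithm 3.2 has $\rho_k>(1+\epsilon)\rho$ for at most*

$$5m\epsilon^{-2}\left(1+J\lceil\log_2p\rceil\right)^{n-1}$$

*values of $k$.*

*Proof.* Scale $b$ so that $\rho=1$, and let $\hat r$ be the optimal residual. The errors $\rho_k=\|r_k\|_p$ decrease. Throughout the proof we consider only stages with $\rho_k>1+\epsilon$.

Since $p\ge2$, we have $|v_k|\le1$. Since $s$ is orthogonal to $\hat r-s$, we have $|r_1-\hat r|\le|\hat r|\le\sqrt m$. Further,

$$(v_k\mid r_k-\hat r)=(r_k^*\mid r_k-\hat r)\ge\rho_k-1\ge\max\{\epsilon,\tfrac12\epsilon\rho_k\}.$$

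As $t_k\le\frac12\epsilon\rho_k$, this gives

$$|r_{k+1}-\hat r|^2\le|r_k-\hat r|^2-\tfrac12\epsilon t_k. \tag{4.3.1}$$

Thus $|r_k-\hat r|\le\sqrt m$, and the sums $S_k=\sum_{j<k}t_j$ are at most $2m/\epsilon$. They lie in at most $5m/\epsilon^2$ half-open intervals of length $\epsilon/2$. Fix one of these intervals, and consider the stages whose sums lie in it.

A step between two such stages has $t_j<\epsilon/2$, so $t_j=\lambda T_j$. For $\|y\|_p=1$ we have the standard inequality

$$\|y+z\|_p^2\le1+2(y^*\mid z)+(p-1)\|z\|_p^2,$$

which follows by applying Hölder's inequality to the second derivative of the squared norm. Inserted in (1.1), it gives $T_j\ge2\rho_j/(p-1)$. Hence

$$t_j\ge1/p,\qquad\rho_j-\rho_{j+1}\le T_j-t_j\le2t_j/J. \tag{4.3.2}$$

We claim that the sums in our interval contain no chain of length $n$. Suppose that $S_k>S_{i_1}>\dots>S_{i_n}$ is one. Put $i_0=k$ and

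$$y_0=v_k,\qquad y_l=\frac{r_{i_l}-r_k}{S_k-S_{i_l}}\quad(1\le l\le n).$$

Each $y_l$ is a convex combination of the $v_j$ with $i_l\le j\le k$. For these $j$ we have $|r_j-r_k|<\epsilon/2$, and so

$$(y_l\mid r_k-\hat r)\ge\epsilon/2. \tag{4.3.3}$$

Now let $l<l'$, $i=i_{l'}$ and $i_l\le j\le k$. By (4.3.2) and the chain condition,

$$
\begin{aligned}
(v_j\mid r_i-r_k)&=(r_j^*\mid r_i-r_j)+(v_j\mid r_j-r_k)\\
&\le(\rho_i-\rho_j)+(S_k-S_{i_l})\le3(S_k-S_i)/J.
\end{aligned}
$$

Therefore

$$(y_l\mid y_{l'})\le3/J. \tag{4.3.4}$$

The $n+1$ vectors $y_l$ lie in $\operatorname{Im}(A)$, so they are linearly dependent. Separating the coefficients by sign, we obtain a vector $y$ with two representations as a nonnegative combination of the $y_l$. These use disjoint sets of indices, and their coefficient sums $\alpha$ and $\alpha'$ are not both zero. By (4.3.3) and (4.3.4),

$$\frac{\epsilon^2}{4m}\max\{\alpha,\alpha'\}^2\le|y|^2\le\frac{3\alpha\alpha'}J\le\frac{3\epsilon^2}{16m}\alpha\alpha',$$

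which is impossible. This proves the claim.

By (4.3.2), Lemma 2.6 applies to the numbers $pS_k$ from our interval, with $j=n-1$ and $L=\lceil\log_2p\rceil$. Summing over the intervals completes the proof. Q.E.D.

**4.4. COROLLARY.** *Let $n\ge2$, $\epsilon=\frac14$ and $1-1/(1792n)\le\lambda<1$. Let $M(p)$ be the largest number of stages with $\rho_k>\frac54\rho$ that Algorithm 3.2 can have in the $l^p$-norm, over all inconsistent systems of $7n$ equations in $n$ unknowns. There are positive constants $c_n,C_n,p_n$, depending only on $n$, such that*

$$c_n(\log p)^{n-1}\le M(p)\le C_n(\log p)^{n-1},\qquad p_n\le p<\infty.$$

*Proof.* The upper bound is Theorem 4.3. For the lower bound, use the system constructed for (II), with the largest integer $h$ such that $4(10n)^{16n(h+1)}\le p$. By the last assertion of Theorem 4.2, Algorithm 3.2 coincides with (II) during the first $N$ stages. Q.E.D.

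*Remark.* The slowness comes from tying the step to the chord, and not from the least-squares directions. Suppose we take $t_k=\frac12\epsilon\|r_k\|$ regardless of $T_k$, so that the error may increase. Then (4.3.1) is the classical estimate for the subgradient method [8]. On (3.1.1), for every $p\ge2$, it shows that one of the first $448n+1$ iterates has error at most $\frac54\rho$.

*Remark.* The system (3.1.1) depends on $\lambda$ and on the choice of iteration, and the arithmetic is assumed exact. Since [9] permits any choice of $\lambda_k$ from its compact set, the lower bound applies to Theorems 4.6 and 4.7 there whichever set is used. We make no claim about the effect of rounding, or about particular varying or random choices of $\lambda_k$.

## REFERENCES

1. D. ADIL, R. KYNG, R. PENG, AND S. SACHDEVA, Iterative refinement for $l_p$-norm regression, arXiv:1901.06764 (2019).
2. A. ASL AND M. L. OVERTON, Analysis of the gradient method with an Armijo–Wolfe line search on a class of nonsmooth convex functions, arXiv:1711.08517 (2017).
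3. J. BOLTE AND E. PAUWELS, Curiosities and counterexamples in smooth convex optimization, arXiv:2001.07999 (2020).
4. D. BURAGO AND S. IVANOV, Examples of exponentially many collisions in a hard ball system, *Ergodic Theory Dynam. Systems* **41** (2021), 2754–2769.
5. V. KLEE AND G. J. MINTY, How good is the simplex algorithm?, *in* "Inequalities III" (O. Shisha, Ed.), pp. 159–175, Academic Press, New York, 1972.
6. J. MA AND Y. CHEN, A lower bound for stepsize-based acceleration of gradient descent, arXiv:2608.10418 (2026).
7. P. MANSELLI AND C. PUCCI, Maximum length of steepest descent curves for quasi-convex functions, *Geom. Dedicata* **38** (1991), 211–227.
8. N. Z. SHOR, "Minimization Methods for Non-Differentiable Functions," Springer-Verlag, Berlin, 1985.
9. V. P. SREEDHARAN, Least-squares algorithms for finding solutions of overdetermined systems of linear equations which minimize error in a smooth strictly convex norm, *J. Approximation Theory* **8** (1973), 46–61.
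10. P. WOLFE, A method of conjugate subgradients for minimizing nondifferentiable functions, *Math. Programming Study* **3** (1975), 145–173.
11. Y. YE AND K. LIU, Silver rate is (almost) optimal for gradient descent, arXiv:2609.09152 (2026).
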